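\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\row}{\mathtt{row}}
\newcommand{\srow}{\mathtt{srow}}

\title{A Short Correctness Proof for\\ Learning Closed Signal Flow Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the algorithm of Piotrovskaya, Lobski
and Zanasi learns every \emph{closed signal flow graph} over a field. The linear
systems solved by the algorithm are the first instances of two identities about a
window sliding along the hidden stream, and one induction yields all the other
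instances. This proves termination and the correctness of both the learnt graph
and its weighted automaton. The only result of linear algebra needed is that
$i+1$ vectors in $k^i$ are dependent.
\end{abstract}

\section{Introduction}

A \emph{signal flow graph} is a circuit whose gates add, copy, scale and delay
elements of a field. It is \emph{closed} (a cSFG) if it has one output and no
inputs, so that it emits a single stream. Figure~\ref{fig:fib} shows an example.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[g/.style={draw,minimum size=6mm},y=0.9cm]
  \node[g] (r0) at (0,0) {$x_1$};
  \node[g] (q0) at (1.5,0) {$\mathsf c$};
  \node[g] (a0) at (3,0) {$+$};
  \node[g] (r1) at (4.5,0) {$x_0$};
  \node[g] (q1) at (6,0) {$\mathsf c$};
  \node[g] (n1) at (4.5,1) {$1$};
  \node[g] (n0) at (3,1.9) {$1$};
  \node[g] (m0) at (1.5,-1.1) {$1$};
  \node[g] (m1) at (6,-1.1) {$1$};
  \node[g] (af) at (6,-2.2) {$+$};
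  \node (o) at (8.6,-2.2) {$1,1,2,3,5,\dots$};
  \draw[->] (r0)--(q0); \draw[->] (q0)--(a0);
  \draw[->] (a0)--(r1); \draw[->] (r1)--(q1);
  \draw[->] (q1)--(n1); \draw[->] (n1)-|(a0);
  \draw[->] (q1)|-(n0); \draw[->] (n0)-|(r0);
  \draw[->] (q0)--(m0); \draw[->] (q1)--(m1);
  \draw[->] (m0)|-(af); \draw[->] (m1)--(af);
  \draw[->] (af)--(o);
\end{tikzpicture}
\caption{\small The cSFG learnt from the Fibonacci numbers. Its registers hold
$(1,0)$, $(0,1)$, $(1,1)$, $(1,2)$, $(2,3),\dots$ in turn, and it emits their sum.}
\label{fig:fib}
\end{figure}

\citet{plz} gave an algorithm, in the style of \citet{angluin}, that recovers a
cSFG up to equivalence from queries about its stream. Their main result,
Theorem~10, states that the graph returned and the weighted automaton built
alongside it both compute the hidden stream. A graph is returned only after the
oracle has approved it. The substance therefore lies in showing that each
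hypothesis can be built, that one is eventually approved, and that the automaton,
which the oracle never sees, is also correct. The termination proofs for general
weighted automata, such as those of \citet{beimel} and \citet{kp}, do not apply as
they stand: they use counterexamples, and this oracle supplies none.

The original proof treats the automaton by expanding sums over paths. It treats
the graph separately, by elimination in a system of stream equations followed by
a linear system for the register labels. It imports two results from
\citet{rutten}: cSFGs compute rational streams, and the derivatives of a rational
stream span a space of finite dimension $n$. It leaves implicit why coefficients
fitted to a finite table remain valid along the whole stream, and why the system
for the labels is solvable. The standard theory supplies these points in three
steps. One realises the stream on a basis of its space of derivatives
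\citep[Section~5]{rutten}, or equivalently by its Hankel automaton
\citep[Section~4]{kiefer}. One then proves that the leading $n\times n$ block of
the Hankel matrix is invertible. Finally, one deduces from uniqueness of solutions
that the algorithm has found this realisation.

Our contribution is a proof that replaces these three steps by one induction. It
never determines which solutions the algorithm has found. Their defining equations
are the base cases of the induction, and any recurrence of the hidden stream
provides the inductive step. We need no stream calculus, no bases or ranks, and no
invertibility. As a result, the same lines cover singular tables, which arise for
the zero stream and in the variant of the algorithm that doubles its table.

The ingredients are classical. That a companion matrix shifts the columns of a
Hankel matrix is a basic device of realisation theory \citep{hokalman}; compare
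also \citet[Proposition~4.1]{kiefer}. Using one recurrence to prolong another is
the idea behind Theorem~1 of \citet{massey}. The matrix description of a circuit,
and the initial state $(1,0,\dots,0)$ for the companion matrix, appear in
\citet[Sections~5 and~6]{rutten}. We claim only their arrangement into a direct
proof for this algorithm, and we assume none of these results.

\section{Preliminaries}

We fix a field $k$. Entries of vectors and matrices are indexed from $0$.

\subsection{Rational Streams}

A \emph{stream} is a sequence $\sigma=(\sigma_0,\sigma_1,\dots)$ in $k$. It
\emph{satisfies a recurrence of order $i$} if there are $d_0,\dots,d_{i-1}\in k$
with
\begin{equation}\label{eq:rec}
  \sigma_{t+i}=\sum_{j<i}d_j\,\sigma_{t+j}\qquad\text{for all }t\ge0.
\end{equation}
For $i=0$ this means $\sigma=0$. Coefficients may vanish, so replacing $t$ by $t+1$
turns a recurrence of order $i$ into one of order $i+1$. Streams satisfying a
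recurrence are called \emph{rational}; we shall not need their description as
quotients of polynomials. The \emph{order} of a rational stream is the least
$i\ge1$ for which it satisfies a recurrence of order $i$.

\subsection{Signal Flow Graphs}

\begin{definition}[cSFG]
A \emph{closed signal flow graph} is a finite directed graph with one
\emph{output} vertex, which has a single incoming edge and no outgoing edge. Each
other vertex is one of the following gates:
\begin{itemize}
\item an \emph{adder} $+$, which sends the sum of two or more incoming values along
  one edge;
\item a \emph{copier} $\mathsf c$, which sends one incoming value along two or more
  edges;
\item a \emph{multiplier} $a\in k$, which sends $a$ times its one incoming value
  along one edge;
\item a \emph{register} $x_a$, which initially holds its \emph{label} $a\in k$. At
  each step it sends its content along one edge, and stores its one incoming value
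  for the next step.
\end{itemize}
Every cycle must contain a register. The graph \emph{computes} the stream of values
that reach the output at steps $0,1,2,\dots$.
\end{definition}

Every vertex has an incoming edge, so a cSFG has a cycle and hence a register.

\begin{lemma}\label{lem:rec}
A stream $\sigma$ computed by a cSFG with $i$ registers satisfies a recurrence of
order~$i$.
\end{lemma}

\begin{proof}
Let the row vector $v_t\in k^i$ list the register contents at step $t$. The other
gates are linear and form no cycle, so each edge carries a fixed linear function of
$v_t$. Hence $v_{t+1}=v_tA$ and $\sigma_t=v_tb$ for some matrix $A$ and column $b$.
The $i+1$ vectors $v_0,\dots,v_i$ are dependent, so $v_m=\sum_{j<m}d_jv_j$ for some
$m\le i$ and $d_j\in k$. Multiplying by $A^tb$ gives
$\sigma_{t+m}=\sum_{j<m}d_j\sigma_{t+j}$. This is a recurrence of order $m$, which
yields one of order $i$.
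\end{proof}

\subsection{Weighted Automata}

A \emph{weighted finite automaton} (WFA) over a one-letter alphabet, with states
$0,\dots,i-1$, consists of a matrix $M\in k^{i\times i}$ of transition weights and a
column $o\in k^i$ of output weights. The weight of a path $q_0,\dots,q_t$ is
$M_{q_0q_1}\cdots M_{q_{t-1}q_t}\,o_{q_t}$. The WFA \emph{computes} the stream whose
entry $t$ is the total weight of the paths of length $t$ from state $0$. By the
definition of matrix multiplication, this total is the top entry of $M^to$.

\section{The Learning Algorithm}

We recall the algorithm of \citet{plz} in matrix notation. Let $\sigma$ be the
stream computed by a hidden cSFG. By Lemma~\ref{lem:rec} it is rational; let $n$ be
its order, which the learner does not know. A \emph{membership query} returns
$\sigma_t$ for a chosen $t$. An \emph{equivalence query} returns ``yes'' or ``no''
according to whether a chosen cSFG computes $\sigma$.

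The algorithm runs in rounds $i=1,2,\dots$. In round $i$, define the \emph{window}
at position $t$ to be the column
\[
  w_t=(\sigma_t,\sigma_{t+1},\dots,\sigma_{t+i-1})^{\top}.
\]
The \emph{observation table} of this round consists of $w_0,\dots,w_i$. In the
original notation, $S=E=\{0,\dots,i-1\}$, $\row(s)=w_s$ and $\srow=w_i$.

\begin{definition}[Closedness]
The table is \emph{closed} if $w_i=\sum_{j<i}c_jw_j$ for some $c\in k^i$. Entry by
entry, this reads
\begin{equation}\label{eq:closed}
  \sum_{j<i}c_j\,\sigma_{t+j}=\sigma_{t+i}\qquad(0\le t<i).
\end{equation}
\end{definition}

Fix a solution $c$. The \emph{hypothesis WFA} has output weights $w_0$, a transition
$j\to j+1$ of weight $1$ for each $j<i-1$, and a transition $i-1\to j$ of weight
$c_j$ for each $j<i$. All other weights are zero. Its matrix $M$ thus acts on
columns by
\begin{equation}\label{eq:M}
  M\,(y_0,\dots,y_{i-1})^{\top}
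  =\Bigl(y_1,\dots,y_{i-1},\ \sum_{j<i}c_jy_j\Bigr)^{\top}.
\end{equation}

The \emph{hypothesis cSFG} has $i$ registers, each followed by a copier. When they
hold $u=(u_0,\dots,u_{i-1})$, its multipliers and adders send
\begin{itemize}
\item $\sum_{j<i}\sigma_ju_j$ to the output,
\item $c_0u_{i-1}$ to register $0$, and $u_{j-1}+c_ju_{i-1}$ to register $j$ for
  $0<j<i$.\footnote{This is the wiring described by the stream equations in the
  original proof. In the original list of edges, $(n_j,a_j)$ should accordingly be
  read as $(n_j,a_{j-1})$. For $i=1$ the adder before the output is a plain wire.}
\end{itemize}
In other words, it emits $uw_0$ and replaces $u$ by $uM$. If the row $r$ lists the
register labels, the output at step $t$ is therefore $rM^tw_0$. The algorithm
chooses the labels so that the first $i$ outputs are correct:
\begin{equation}\label{eq:labels}
  rM^tw_0=\sigma_t\qquad(0\le t<i).
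\end{equation}

The original pseudocode has two nested loops, each of which raises $i$ by one on
failure. Algorithm~\ref{alg} writes them as one loop.

\begin{algorithm}[ht]
\caption{Learning a cSFG \citep{plz}}\label{alg}
\For{$i=1,2,3,\dots$}{
  obtain $\sigma_0,\dots,\sigma_{2i-1}$ by membership queries\;
  \If{\textup{\eqref{eq:closed}} has a solution}{
    choose a solution $c$ of \eqref{eq:closed}, then a solution $r$ of
    \eqref{eq:labels}\;
    build the hypothesis WFA and the hypothesis cSFG\;
    \If{the equivalence query on this cSFG returns ``yes''}{
      \Return{the cSFG}\;
    }
  }
}
\end{algorithm}

For the Fibonacci numbers, the first table is already closed, with $c_0=1$, but the
hypothesis computes $1,1,1,\dots$ and is rejected. The second round finds $c=(1,1)$
and $r=(1,0)$, and returns the graph of Figure~\ref{fig:fib}.

\subsection{Correctness}

The following statement contains Theorem~10 of \citet{plz}, together with the
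claims on termination and size in their Section~4.

\begin{theorem}\label{thm:main}
Whichever solutions it chooses, Algorithm~\ref{alg} is well defined and halts in
round $n$. The cSFG it returns and the corresponding WFA both compute $\sigma$, and
no cSFG with fewer registers does so.
\end{theorem}

\begin{proof}
Fix a round $i$, and consider the two identities
\begin{equation}\tag{$*$}\label{eq:star}
  Mw_t=w_{t+1},\qquad rw_t=\sigma_t.
\end{equation}
Suppose that the table is closed. By \eqref{eq:M}, the system \eqref{eq:closed} is
exactly the first identity for $t<i$. Thus $M^tw_0=w_t$ for $t<i$, and so the system
\eqref{eq:labels} is exactly the second identity for $t<i$. It has the solution
$r=(1,0,\dots,0)$. Hence the algorithm is well defined, and all its choices of $c$
and $r$ satisfy \eqref{eq:star} for $t<i$.

Let $i\ge n$. Then $\sigma$ satisfies a recurrence \eqref{eq:rec} of order $i$, and
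so do its windows:
\[
  w_{t+i}=\sum_{j<i}d_j\,w_{t+j}\qquad\text{for all }t\ge0.
\]
The case $t=0$ shows that the table is closed. Moreover, if \eqref{eq:star} holds at
$t,\dots,t+i-1$, then it holds at $t+i$:
\[
  Mw_{t+i}=\sum_{j<i}d_j\,w_{t+j+1}=w_{t+i+1},
  \qquad
  rw_{t+i}=\sum_{j<i}d_j\,\sigma_{t+j}=\sigma_{t+i}.
\]
So \eqref{eq:star} holds for all $t$, and therefore $M^tw_0=w_t$ for all $t$. At step
$t$ the WFA gives the top entry of $w_t$, and the cSFG gives $rw_t$. Both equal
$\sigma_t$, and the oracle answers ``yes''.

Let $i<n$. By Lemma~\ref{lem:rec}, no cSFG with $i$ registers computes $\sigma$. In
particular, the algorithm does not halt in round $i$.
\end{proof}

\section{Complexity}

The original bounds are stated in terms of the number of linearly independent
\emph{derivatives} $\sigma^{(j)}=(\sigma_j,\sigma_{j+1},\dots)$. For $\sigma\ne0$ this
number is our $n$. Indeed, a recurrence of order $n$ shows that
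$\sigma^{(0)},\dots,\sigma^{(n-1)}$ span all the derivatives, and a dependence among
them would give a recurrence of smaller order.

By Theorem~\ref{thm:main} there are $n$ rounds. If answers are stored, the algorithm
makes $2n$ membership queries and at most $n$ equivalence queries. Round $i$ solves
at most two $i\times i$ linear systems, whose entries can be read from the table by
\eqref{eq:star}. Gaussian elimination therefore takes $O(n^4)$ field operations in
all, which is the bound of \citet{plz}. The second system can be skipped altogether
by taking $r=(1,0,\dots,0)$.

\begin{remark}
\citet[Remark~11]{plz} suggest doubling $i$ after each failure. The last round may
then have $i>n$. In that case $w_0,\dots,w_{i-1}$ are dependent, and neither $c$ nor
$r$ is unique. Our proof applies unchanged, since it shows that \emph{every} round
$i\ge n$ succeeds with \emph{every} choice of solutions. This variant thus returns a
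correct cSFG with fewer than $2n$ registers, after at most $\lceil\log_2n\rceil+1$
equivalence queries. The costs $O(i^3)$ of its rounds form a geometric series, so
the stated bound $O(n^3\log n)$ is in fact $O(n^3)$.
\end{remark}

\section{Concluding Remarks}

The proof keeps apart the coefficients $c$ that the learner computes and the
coefficients $d$ that the hidden graph provides. The former give the base cases of
\eqref{eq:star} and the latter give the inductive step, so there is no need to show
that they agree.

Division enters the correctness proof only through Lemma~\ref{lem:rec}. Over a
commutative ring, that lemma follows instead from the Cayley--Hamilton theorem,
which expresses the $i$th power of an $i\times i$ matrix $A$ as a linear combination
of $A^0,\dots,A^{i-1}$. Theorem~\ref{thm:main} therefore holds over any commutative
ring in which the learner can decide and solve linear systems.

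\end{document}
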